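# Structural hard balance in resource allocation games over digraphs: out-Laplacian form and optimal rates for nonnegative broadcast algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou et al. (2026) keep a multi-group resource allocation game balanced at every iteration by passing all state changes through the out-Laplacian matrix. This paper asks whether there is any other way, and what the constraint costs. We consider deterministic synchronous broadcast algorithms in which agents know their out-degrees. Balance is required to be *structural*: it must hold on every fixed network whose graph and groups are strongly connected, even if the identifiers or global information given to the agents are wrong. Every such algorithm is shown to have out-Laplacian form. If it also keeps allocations nonnegative on every network, its normalized state after $k$ rounds is the law of a simple random walk stopped within $k$ steps. For these algorithms, the optimal worst-case error on each digraph is the largest tail probability of a hitting time, up to a delay of one diameter. On the slowest $n$-agent digraph, the optimal time constant is $(\mathrm e-1+o(1))(n-1)!$. Finite two-sided local bounds can be maintained on every network only by never reallocating. Without sign constraints, a factorial trade-off between time and transient size remains.

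*Keywords:* Distributed resource allocation; Directed graph; Hard balance constraint; Nash equilibrium seeking; Hitting time

## 1. Introduction

A distributed resource allocation (DRA) algorithm that runs online should match supply and demand at every iteration. Laplacian-type updates meet this *hard balance constraint* on undirected and weight-balanced graphs (Xiao & Boyd, 2006; Doostmohammadian & Pequito, 2026), where local constraints can also be handled (Cherukuri & Cortés, 2015; Wu, Magnússon, & Johansson, 2023). On unbalanced digraphs, dual methods reach balance in the limit (Zhang, You, & Cai, 2020).

Zhou et al. (2026) obtain hard balance on general digraphs for the multi-group resource allocation game (RAG). They write the state of group $i$ as $\boldsymbol x_i(k)=\boldsymbol x_i(0)-\mathcal L_i^{\rm o}\boldsymbol z_i(k)$, where $\mathcal L_i^{\rm o}$ is the out-Laplacian, and prove linear convergence to the Nash equilibrium (NE). Their Remark 1 notes that this gives balance under arbitrary topologies, and that other matrices with zero column sums might not be implementable in a distributed way. This suggests a converse question. *Among all algorithms that stay balanced under arbitrary topologies, is the out-Laplacian form forced? If so, how fast can such an algorithm be?*

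The closest lower bounds restrict the update rule. They concern smooth updates of one scalar (Olshevsky & Tsitsiklis, 2010), equal-neighbor averaging (Charron-Bost, Függer, & Nowak, 2015), or algorithms that move a bounded load per round (Feuilloley, Hirvonen, & Suomela, 2015). Without such restrictions, even $n$ anonymous agents that know their out-degrees can compute an exact average in $2n-2$ rounds (Viglietta, 2024). The difficulty in proving a general bound is that agents on a fixed graph can learn about it and schedule large simultaneous transfers.

Three contributions are made for deterministic broadcast algorithms that are structurally balanced in the sense of Definition 1. Memory and message size are unrestricted.

(i) Every such algorithm has out-Laplacian form, with a unique, locally computable $\boldsymbol z_i$ (Theorem 1). If it also respects finite two-sided local bounds on every network, it never moves (Corollary 1).

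(ii) When allocations must stay nonnegative on every network, the reachable allocations are exactly the laws of stopped random walks (Theorem 2). This yields the optimal worst-case linear rate on every digraph, an algorithm that is near-optimal on each individual game, and the sharp dependence on group size (Theorems 3 and 4).

(iii) Without sign constraints, convergence time and transient size cannot both be polynomial. This remains true with trusted identifiers, if balance must survive changes of the links and isolated agents keep their resources (Theorem 5).

Several ideas are borrowed. Theorems 1 and 2 are analogues, for arbitrary digraphs, of the flux and particle representations of one-dimensional conservative cellular automata (Hattori & Takesue, 1991; Pivato, 2002). Views are due to Yamashita and Kameda (1996). The allocation step of our algorithm is the filling scheme for Markov chains (Rost, 1971; Lovász & Winkler, 1995), also known as divisible-sandpile toppling (Levine & Peres, 2009). What is new about it here is its optimality among all nonnegative structurally balanced algorithms.

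Section 2 formulates the problem and Section 3 gives the structure theorems. Sections 4 and 5 treat nonnegative and sign-unrestricted states. Section 6 gives numerical values and Section 7 concludes. Proofs are in the appendices.

**Notations.** Vector inequalities, minima and $a^+=\max\{a,0\}$ are entrywise. The spectral radius is $\operatorname{sr}(\cdot)$. Digraphs are finite and have no loops or parallel edges.

## 2. Problem statement

### 2.1. Communication topology and associated matrices

The agents form groups $\mathcal V_1,\dots,\mathcal V_N$ and communicate over a fixed digraph $\mathcal G$ of diameter $\Delta$. Let $\mathcal G_i$ be the subgraph induced by $\mathcal V_i$.

**Assumption 1.** Every group has at least two agents, and each of $\mathcal G,\mathcal G_1,\dots,\mathcal G_N$ is strongly connected.

For $v\in\mathcal V_i$, let $d_v$ be its out-degree in $\mathcal G_i$ and $\mathcal N_v^i$ its set of in-neighbors in $\mathcal G_i$. Let $\mathcal A_i$ have $(v,u)$ entry $1$ if $u\in\mathcal N_v^i$ and $0$ otherwise. Put
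$$\mathcal D_i=\operatorname{diag}\{d_v\},\qquad \mathcal L_i^{\rm o}=\mathcal D_i-\mathcal A_i,\qquad \mathcal C_i=\mathcal A_i\mathcal D_i^{-1}.$$

The simple random walk $(X_t)$ on $\mathcal G_i$ has transition matrix $\mathcal C_i^{\rm T}$. Let $T_v=\min\{t\ge0:X_t=v\}$, and let $Q_v$ be $\mathcal C_i^{\rm T}$ with row and column $v$ deleted. Define
$$\rho_i(k)=\max_{u,v\in\mathcal V_i}\mathbb P_u(T_v>k),\qquad \lambda_i=\max_{v\in\mathcal V_i}\operatorname{sr}(Q_v)<1. \tag{1}$$
Since $\rho_i(k)=\max_v\|Q_v^k\|_\infty$, Gelfand's formula gives $\rho_i(k)^{1/k}\to\lambda_i$.

### 2.2. RAG

Agent $v$ has initial resources $R_v$, a state $x_v$ and a cost $f_v$. Group $i$ solves
$$\min_{\boldsymbol x_i}\ \sum_{v\in\mathcal V_i}f_v(\boldsymbol x)\quad\text{s.t.}\quad \mathbf 1^{\rm T}\boldsymbol x_i=R_i:=\sum_{v\in\mathcal V_i}R_v . \tag{2}$$
The *nonnegative RAG* has $R_v\ge0$ and the additional constraint $\boldsymbol x_i\ge0$.

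**Assumption 2.** Each $f_v$, $v\in\mathcal V_i$, is convex and continuously differentiable in $\boldsymbol x_i$. The pseudo-gradient of (2) is $\ell$-Lipschitz and $\mu$-strongly monotone on the feasible set.

Either game then has a unique NE $\boldsymbol x^*$ (Facchinei & Pang, 2003). For $R_i>0$, the error of group $i$ is the fraction of its resources that is misplaced:
$$\varepsilon_i(k)=\|\boldsymbol x_i(k)-\boldsymbol x_i^*\|_1/(2R_i).$$

**Example 1.** For $u,v\in\mathcal V_i$, the *transfer game* $(u,v)$ has $R_u=1$ and no other resources in group $i$. The costs in that group are $f_v=\frac12(x_v-1)^2$ and $f_w=\frac12x_w^2$ for $w\ne v$. Agents of other groups have $f_w=\frac12(x_w-R_w)^2$. Here $\mu=\ell=1$, and the NE gives the whole unit to $v$.

### 2.3. Design objective and constraint

Each agent $v\in\mathcal V_i$ holds a datum $\theta_v$ from a nonempty set $\Theta_i$. The datum specifies $R_v=R(\theta_v)$ and $f_v$. It may also contain *advice*, such as an identifier, step sizes, the purported graph, or even the purported NE. A *network* is a topology satisfying Assumption 1 together with any assignment of data. The advice in a network need not be correct.

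Algorithms are deterministic and synchronous. Initially $v$ knows its label $(i,\theta_v,d_v)$ and sets $x_v(0)=R_v$. In each round it broadcasts one message to its out-neighbors in $\mathcal G$, receives the multiset of its in-neighbors' messages, and updates its memory and $x_v$.

**Definition 1.** An algorithm is *structurally balanced* if $\mathbf 1^{\rm T}\boldsymbol x_i(k)=R_i$ for all $i,k$ on every network. It is *safe* if, in addition, $\boldsymbol x(k)\ge0$ for all $k\ge0$ on every network.

Convergence may rely on correct advice. Only the constraints may not.

**Remark 1.** For agents with separable costs and no advice, Definition 1 is just hard balance on all admissible digraphs. Both algorithms of Zhou et al. (2026) also satisfy it, once an agent whose advice conflicts with its messages is told to leave $z_v$ unchanged.

Some such requirement is needed for any lower bound. If identifiers, the diameter and the links are all trusted, the agents can flood their data and jump to the NE together at time $\Delta$.

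Local information is described by trees. A *view of depth $t$* is a finite unordered rooted tree with all leaves at depth $t$. Its nodes carry labels $(g,\theta,d)$ with $\theta\in\Theta_g$ and integer $d\ge1$, and every non-leaf has a child in its own group $g$.

The view $V_0(v)$ is the label of $v$. The view $V_t(v)$ has this label at its root, with one subtree $V_{t-1}(u)$ for each in-neighbor $u$ in $\mathcal G$. Agents can compute their views by broadcasting them. By induction, the memory of $v$ at time $t$ is a function of $V_t(v)$.

## 3. Structure of balanced algorithms

**Theorem 1.** *An algorithm is structurally balanced if and only if, for each $i$ and $k\ge1$, there is a real function $Z$ on the depth-$(k-1)$ views rooted in group $i$ such that, on every network,*
$$\boldsymbol x_i(k)=\boldsymbol x_i(0)-\mathcal L_i^{\rm o}\boldsymbol z_i(k),\qquad z_v(k)=Z(V_{k-1}(v)). \tag{3}$$
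*The function $Z$ is unique.*

Agent $v$ knows $z_v(k)$ one round ahead and can broadcast it. Hence (3) is exactly the state update of Zhou et al. (2026), including its timing.

**Corollary 1.** *Suppose that a structurally balanced algorithm satisfies $\underline x(\theta_v)\le x_v(k)\le\overline x(\theta_v)$ for all $v,k$ on every network, where $\underline x$ and $\overline x$ are finite-valued. Then $\boldsymbol x(k)=\boldsymbol x(0)$ for all $k$ on every network.*

Both results are proved in Appendix A. A one-sided bound does allow motion, and the possible motions can be described exactly.

**Theorem 2.** *Fix a network with nonnegative resources, a group $i$ with $R_i>0$, and a time $k$. Let $X_0$ have law $\boldsymbol x_i(0)/R_i$. Under any safe algorithm, $\boldsymbol x_i(k)/R_i$ is the law of $X_\tau$ for some randomized stopping time $\tau\le k$. Conversely, every such law is produced at time $k$ by a safe algorithm with suitable advice.*

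The proof is in Appendix B.

**Remark 2.** Zhou et al. (2026) propose preserving local convex constraints as future work. By Corollary 1, intervals cannot be preserved with the same topology-independent guarantee as the balance. Note that Definition 1 includes networks of arbitrarily large size and degree, and the proofs use them.

## 4. Optimal DRA algorithm for the nonnegative RAG

### 4.1. Algorithm design

Let $y_v(k)\ge0$ be a reference value that agent $v$ computes by any auxiliary procedure. The references need not be balanced.

**Algorithm 1** (for agent $v\in\mathcal V_i$). Set $x_v(0)=R_v$. For $k=0,1,\dots$, compute $p_v(k)=(x_v(k)-y_v(k))^+$, broadcast $p_v(k)/d_v$ with the group index, and set
$$x_v(k+1)=x_v(k)-p_v(k)+\sum_{u\in\mathcal N_v^i}p_u(k)/d_u. \tag{4}$$

Two references are available when the advice contains correct identifiers and $\Delta$. An agent that cannot evaluate its reference uses $y_v=R_v$.

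- *Flooding reference.* The agents relay all data. They use $y_v(k)=R_v$ for $k<\Delta$ and $y_v(k)=x_v^*$ afterwards.
- *First-order reference.* The agents keep a common iterate and relay only resources and gradient values. Every $\Delta$ rounds they all take the same projected pseudo-gradient step of size $\mu/\ell^2$. The standard contraction estimate gives $\|\boldsymbol y(k)-\boldsymbol x^*\|=O(\gamma^k)$ for any $\gamma>(1-\mu^2/\ell^2)^{1/(2\Delta)}$.

### 4.2. Convergence analysis

**Theorem 3.** *Consider nonnegative RAGs under Assumptions 1 and 2, and a group with $R_i>0$.*

*(a) In the transfer game $(u,v)$, every safe algorithm has $\varepsilon_i(k)\ge\mathbb P_u(T_v>k)$, whatever its advice.*

*(b) Algorithm 1 is safe for any nonnegative reference, and*
$$\varepsilon_i(k+m)\le\rho_i(m)\,\varepsilon_i(k)+\frac1{R_i}\sum_{t=k}^{k+m-1}\|\boldsymbol y_i(t)-\boldsymbol x_i^*\|_1. \tag{5}$$
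*If the reference error is $O(\gamma^k)$ with $0<\gamma<1$, then $\limsup_k\varepsilon_i(k)^{1/k}\le\max\{\lambda_i,\gamma\}$.*

*(c) With the flooding reference and correct advice, $\varepsilon_i(\Delta+k)\le\rho_i(k)$. Moreover, if any safe algorithm has error $\tilde\varepsilon$ at time $k$ in the same game on the same graph, then*
$$\varepsilon_i(\Delta+K)\le\tilde\varepsilon+k/K\qquad\text{for all }K\ge1. \tag{6}$$

The proof is in Appendix C.

By (a) and (c), the best worst-case error at time $k\ge\Delta$ lies between $\rho_i(k)$ and $\rho_i(k-\Delta)$. The optimal worst-case linear rate is therefore exactly $\lambda_i$. If the NE is given as advice, the best worst-case error is exactly $\rho_i(k)$.

Inequality (6) compares algorithms game by game, so it also covers interior equilibria. Any accuracy that a safe algorithm reaches in $k$ rounds is reached by Algorithm 1, up to $\delta$, in $\Delta+\lceil k/\delta\rceil$ rounds.

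It remains to see how close $\lambda_i$ can be to one. Let $\mathcal H_n$ have nodes $1,\dots,n$, edges $j\to j+1$ for $j<n$, and edges $j\to l$ for all $l<j$. Apart from the edges leaving $n$, this is the graph that Aksoy, Chung, and Peng (2016) show to be extremal for stationary distributions. Put
$$h_n=\sum_{1\le j\le m\le n-1}\frac{m!}{j!}=(\mathrm e-1+o(1))\,(n-1)!.$$

**Theorem 4.** *Let $n\ge4$. Every strongly connected group of $n$ agents has $\lambda_i\le1-1/h_n$. If $\mathcal G_i=\mathcal H_n$, then every safe algorithm satisfies, in the transfer game $(1,n)$,*
$$\varepsilon_i(k)\ge\mathbb P_1(T_n>k)\ge\Big(1-\frac{n-1}{(n-3)h_n}\Big)^k. \tag{7}$$
*Hence the largest optimal time constant $1/(1-\lambda_i)$ over $n$-agent groups is $(\mathrm e-1+o(1))(n-1)!$.*

The proof is in Appendix D.

**Remark 3.** The gap is already present for averaging by anonymous agents without advice. Start with one unit at node $1$ of $\mathcal H_n$. Unconstrained outputs can all equal $1/n$ after $2n-2$ rounds (Viglietta, 2024, Section 3.3). By Theorem 2 and (7), a safe algorithm has $x_n(k)\le k(n-1)/((n-3)h_n)$. It therefore needs $\Omega((n-2)!)$ rounds to give node $n$ half of its share.

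**Remark 4.** Zhou et al. (2026, Remark 2) assume that agents know both who their out-neighbors are and how many there are. Their balance identity uses only the number. If agents can reliably address individual out-neighbors, they can flood the data and then hand resources along shortest paths. This takes a number of rounds linear in the network size, and nobody hands over more than it holds. Theorem 4 thus separates the two kinds of knowledge by a factorial factor.

## 5. Sign-unrestricted states

The states in (2) may be negative, so Theorem 2 does not apply. Speed must then be paid for with large transients.

Let $N=1$ and $n=2m\ge4$. Form $\mathcal B_n$ from two copies of $\mathcal H_m$, with nodes $1,\dots,m$ and $1',\dots,m'$, by adding the edges $m\to m'$ and $m'\to m$. A similar two-sided graph is used by Charron-Bost et al. (2015).

**Theorem 5.** *Suppose that an algorithm has error at most $1/2$ at time $k$ in the transfer game $(1,1')$ on the fixed graph $\mathcal B_n$. Then*
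$$kM\ge (n/2)!/24$$
*under either of the following hypotheses.*

*(a) The algorithm is structurally balanced. Moreover, $|x_v(k)-R_v|\le M$ on all networks that have at most $3n^2k$ agents and use only data occurring in this game.*

*(b) The agents and their data are fixed, and may include correct identifiers. In each round the links may be replaced by any digraph on these agents, and each agent learns its current out-degree before broadcasting. For every such sequence of digraphs, $\boldsymbol x(k)$ is balanced and $|x_v(k)-R_v|\le M$. If all the digraphs are empty, then $\boldsymbol x(k)=\boldsymbol x(0)$.*

The proof is in Appendix E. If $M$ is polynomial in the number of agents, both cases give $k\ge n^{\Omega(n)}$.

## 6. Numerical examples

The table evaluates (7) for a single group in the transfer game $(1,n)$ on $\mathcal H_n$. The last column holds for every safe algorithm, including one that is told the graph and the NE in advance.

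| $n$ | Rounds to learn the NE by flooding | $h_n$ | Rounds to deliver half of the resources |
|---|---|---|---|
| 6 | 5 | 261 | $>100$ |
| 8 | 7 | 10,158 | $>5{,}000$ |
| 10 | 9 | 702,969 | $>3.7\times10^5$ |
| 12 | 11 | 75,526,582 | $>4.2\times10^7$ |

## 7. Conclusion

For deterministic broadcast algorithms with known out-degrees, structural hard balance is equivalent to the out-Laplacian form. When nonnegativity is also structural, every algorithm is a stopping rule for the simple random walk, and hitting times determine the optimal rate. Delivering an equilibrium can then take factorially longer than computing it. The exact trade-off between time and transient size on a general digraph remains open.

## Appendix A. Proofs of Theorem 1 and Corollary 1

Sufficiency follows from $\mathbf 1^{\rm T}\mathcal L_i^{\rm o}=0$. For necessity, fix $i$ and $k$. Define $F(V_k(v))=x_v(k)-R_v$ for $v\in\mathcal V_i$, and $F=0$ on views rooted in other groups. Then $F$ sums to zero over every network. Fix one datum in each $\Theta_g$, and call agents holding it *blank*.

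*Step 1: modules.* A *wire* is a directed path of $2k$ blank agents of one group. A *module* $H$ is a finite acyclic digraph of agents, called its core, with wires attached. An input wire feeds a core agent of its own group, and an output wire is fed by one. Counting wires, each core agent must have an in-neighbor and an out-neighbor in its own group. Let $a_g$ and $b_g$ be the numbers of input and output wires of group $g$.

Close $H$ into a network as follows.

- Add a blank hub for each group. It feeds all input wires of that group and is fed by all its output wires.
- Add one further wire from each hub back to itself.
- If $N\ge2$, join the hubs in a directed cycle.

Since the core is acyclic, every agent reaches its hub and is reached from it within its group. So Assumption 1 holds.

Let $\Gamma(H)$ be the sum of $F$ over the core and the first $k$ agents of each output wire. The depth-$k$ views of these agents contain no hub, so $\Gamma$ is additive over disjoint unions of modules.

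The depth-$k$ views of all other agents contain no core agent. Their total contribution therefore depends only on $(\boldsymbol a,\boldsymbol b)$. Since $F$ sums to zero, $\Gamma(H)$ also depends only on $(\boldsymbol a,\boldsymbol b)$.

*Step 2: $\Gamma$ is linear.* Take a core that is a path of $m$ blank agents of one group, with one input and one output wire. All $m+k$ counted agents have the same view, and $\Gamma$ does not depend on $m$. Hence $\Gamma=0$ for this module.

Two modules with the same $\boldsymbol a-\boldsymbol b$ can be padded with such paths until they have the same $(\boldsymbol a,\boldsymbol b)$. So $\Gamma$ depends only on $\boldsymbol a-\boldsymbol b$. Every vector of $\mathbb Z^N$ occurs, and the dependence is additive. Modules without agents of group $i$ have $\Gamma=0$. Thus, for a constant $c$,
$$\Gamma(H)=c\,(a_i-b_i). \tag{A.1}$$

*Step 3: adding a root.* Every view $U$ defines a module $H(U)$. Direct the edges of $U$ towards the root, attach an input wire to each leaf, and attach output wires until each node has the intra-group out-degree in its label. The root then has view $U$. In particular, every view occurs in some network.

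Let $U$ have depth $k-1$ and be rooted in group $i$. If an output wire leaves an agent with view $U$, the depth-$k$ views of its first $k$ agents are determined by $U$. Let $P(U)$ be the sum of $F$ over them.

Now let $V$ be a depth-$k$ view with root label $(i,\theta,d)$. Let $V^-$ be its truncation to depth $k-1$. Let $U_1,\dots,U_m$ be the subtrees at those children of the root that belong to group $i$. Let $H'$ be the disjoint union of the modules of the subtrees at *all* children.

The module $H(V)$ arises from $H'$ in three operations: delete one output wire at the root of each $U_l$, add the new root, and attach $d$ output wires to it. No other counted view changes. By (A.1),
$$F(V)+dP(V^-)-\sum_{l=1}^mP(U_l)=c\,(m-d).$$
With $Z=P+c$, this reads
$$F(V)=-dZ(V^-)+\sum_{l=1}^mZ(U_l), \tag{A.2}$$
which is (3).

**Lemma 1.** *Suppose that $Z$ and $\beta:\Theta_i\to\mathbb R$ satisfy $dZ(V^-)\le\beta(\theta)+\sum_lZ(U_l)$ for every $V$ as above. Then $\inf Z=0$.*

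*Proof.* Fix $U$, and let $\beta_0$ be the value of $\beta$ at the blank datum. Let $V^0$ have a blank root of group $i$ with $d=1$ and $m$ subtrees equal to $U$. For $j\ge1$, let $V^j$ have the same root label and the single subtree $(V^{j-1})^-$. Applying the hypothesis $k$ times gives
$$Z\big((V^{k-1})^-\big)\le k\beta_0+mZ(U).$$
The view on the left is a path of blank agents and does not depend on $m$. Letting $m\to\infty$ gives $Z(U)\ge0$.

Next, a blank root with out-degree $d$ and the single subtree $U$ has $Z(V^-)\le(\beta_0+Z(U))/d$. Let $d\to\infty$. ∎

If two functions satisfy (3), Lemma 1 with $\beta=0$ applies to their difference and to its negative. This proves uniqueness.

In Corollary 1, (A.2) shows that Lemma 1 applies to $Z$ with $\beta=R-\underline x$, and to $-Z$ with $\beta=\overline x-R$. Hence $Z=0$. ∎

## Appendix B. Proof of Theorem 2

The case $k=0$ is trivial. For $k\ge1$, safety and (A.2) give
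$$dZ(V^-)\le R(\theta)+\sum_lZ(U_l) \tag{B.1}$$
for every depth-$k$ view $V$ rooted in group $i$. So $\inf Z=0$ by Lemma 1.

For $1\le t\le k$ and a depth-$(t-1)$ view $W$ rooted in group $i$, define
$$Z_t(W)=\inf\{Z(U):U\text{ has depth }k-1\text{ and truncates to }W\}.$$
The set is nonempty, $Z_t\ge0$, and $Z_k=Z$.

Let $W$ have depth $t$, where $1\le t\le k-1$, with root label $(i,\theta,d)$ and intra-group subtrees $W_l$ at the root. Extend each $W_l$ to a depth-$(k-1)$ view $U_l$, and extend the other subtrees arbitrarily. The resulting view $V$ has depth $k$, and $V^-$ truncates to $W$. The extensions can be chosen independently, so taking infima in (B.1) gives
$$dZ_{t+1}(W)\le R(\theta)+\sum_lZ_t(W_l). \tag{B.2}$$
If $W$ has depth $0$, attach a single subtree $U$ with $Z(U)$ arbitrarily small. This gives $dZ_1(W)\le R(\theta)$.

On the given network, set $\zeta_v(0)=0$ and $\zeta_v(t)=Z_t(V_{t-1}(v))$. The infima run over shrinking sets, so $\boldsymbol\zeta(t)$ is nondecreasing. The preceding inequalities say that $\mathcal D_i\boldsymbol\zeta(t+1)\le\boldsymbol x_i(0)+\mathcal A_i\boldsymbol\zeta(t)$ for $0\le t<k$. Put
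$$\boldsymbol q(t)=\boldsymbol x_i(0)-\mathcal L_i^{\rm o}\boldsymbol\zeta(t),\qquad \boldsymbol r(t)=\mathcal D_i\big(\boldsymbol\zeta(t+1)-\boldsymbol\zeta(t)\big).$$
Then $\boldsymbol q(0)=\boldsymbol x_i(0)$, $\boldsymbol q(k)=\boldsymbol x_i(k)$, and
$$0\le\boldsymbol r(t)\le\boldsymbol q(t),\qquad \boldsymbol q(t+1)=\boldsymbol q(t)-\boldsymbol r(t)+\mathcal C_i\boldsymbol r(t). \tag{B.3}$$
The intermediate vectors $\boldsymbol q(t)$ need not be states of the algorithm.

Start a token at $X_0$. If it is at $v$ in round $t$, let it take the next step of the walk with probability $r_v(t)/q_v(t)$, where $0/0=0$. Otherwise it waits. By (B.3), its law at time $t$ is $\boldsymbol q(t)/R_i$. Let $\tau\le k$ be the number of steps taken in $k$ rounds. Whether $\tau\le j$ is determined by $X_0,\dots,X_j$ and independent coin tosses. So $\tau$ is a randomized stopping time, and $X_\tau$ has the required law.

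Conversely, given $\tau\le k$, supply the advice $r_v(t)=R_i\,\mathbb P(X_t=v,\ \tau>t)$. In round $t$, let $v$ split $\min\{x_v(t),r_v(t)\}$ equally among its intra-group out-neighbors. This is safe on every network. On the given one, induction yields $x_v(t)=R_i\,\mathbb P(X_{\min\{t,\tau\}}=v)\ge r_v(t)$. ∎

## Appendix C. Proof of Theorem 3

The group index is dropped, except in $R_i$.

(a) By Theorem 2, $\varepsilon(k)=1-x_v(k)=\mathbb P_u(X_\tau\ne v)\ge\mathbb P_u(T_v>k)$.

(b) Update (4) is the map $\Phi_{\boldsymbol y}(\boldsymbol x)=\min\{\boldsymbol x,\boldsymbol y\}+\mathcal C(\boldsymbol x-\boldsymbol y)^+$. Since $\mathcal C$ is column-stochastic, it preserves sums and nonnegativity. The scalar maps $\min\{x,y\}$ and $(x-y)^+$ are nondecreasing in $x$, add up to $x$, and are $1$-Lipschitz in $y$. Therefore
$$\|\Phi_{\boldsymbol y}(\boldsymbol x)-\Phi_{\boldsymbol y'}(\boldsymbol x')\|_1\le\|\boldsymbol x-\boldsymbol x'\|_1+2\|\boldsymbol y-\boldsymbol y'\|_1. \tag{C.1}$$

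Suppose first that $\boldsymbol y=\boldsymbol x^*$ from time $k$ on. Then $\min\{\boldsymbol x(t),\boldsymbol x^*\}$ is nondecreasing, $\boldsymbol p(t+1)\le\mathcal C\boldsymbol p(t)$, and $\|\boldsymbol p(t)\|_1=R_i\varepsilon(t)$.

If $\varepsilon(k+m)>0$, some $v$ has $x_v(k+m)<x_v^*$. By monotonicity, $p_v(t)=0$ for $k\le t\le k+m$. On the other coordinates, $\boldsymbol p(t+1)\le Q_v^{\rm T}\boldsymbol p(t)$ during this period. Hence
$$\|\boldsymbol p(k+m)\|_1\le\sum_up_u(k)\,\mathbb P_u(T_v>m)\le\rho(m)\|\boldsymbol p(k)\|_1.$$
Comparing a general reference with this one through (C.1) proves (5).

For fixed $m$, (5) gives $\limsup_k\varepsilon(k)^{1/k}\le\max\{\rho(m)^{1/m},\gamma\}$. Now let $m\to\infty$.

(c) The first claim follows from (5), since $\varepsilon\le1$. Nothing moves before time $\Delta$, so shift that time to $0$. Let $\boldsymbol\sigma(t)=\sum_{s<t}\boldsymbol p(s)$. Then $\boldsymbol x(t)=\boldsymbol x(0)-(I-\mathcal C)\boldsymbol\sigma(t)$, and so
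$$\boldsymbol\sigma(t+1)=\max\{\boldsymbol\sigma(t),\ \boldsymbol x(0)-\boldsymbol x^*+\mathcal C\boldsymbol\sigma(t)\}.$$

Let $\tilde{\boldsymbol x}$ be the other algorithm's state at time $k$. By (B.3), $\tilde{\boldsymbol x}=\boldsymbol x(0)-(I-\mathcal C)\tilde{\boldsymbol\sigma}$, where $\tilde{\boldsymbol\sigma}=\sum_{t<k}\boldsymbol r(t)\ge0$ and $\|\tilde{\boldsymbol\sigma}\|_1\le kR_i$.

Put $\boldsymbol\omega(t)=\sum_{s<t}\mathcal C^s(\tilde{\boldsymbol x}-\boldsymbol x^*)^+$. As in the least-action principle for sandpiles, $\boldsymbol\sigma(t)\le\tilde{\boldsymbol\sigma}+\boldsymbol\omega(t)$ by induction. Indeed, $\boldsymbol\omega$ is nondecreasing and
$$\boldsymbol x(0)-\boldsymbol x^*+\mathcal C\big(\tilde{\boldsymbol\sigma}+\boldsymbol\omega(t)\big)=\tilde{\boldsymbol\sigma}+(\tilde{\boldsymbol x}-\boldsymbol x^*)+\mathcal C\boldsymbol\omega(t)\le\tilde{\boldsymbol\sigma}+\boldsymbol\omega(t+1).$$
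The error is nonincreasing by (5). Thus $KR_i\varepsilon(K)\le\|\boldsymbol\sigma(K)\|_1\le kR_i+KR_i\tilde\varepsilon$, which is (6). ∎

## Appendix D. Proof of Theorem 4

We first prove the elementary bound $\mathbb E_uT_v\le h_n$, for which no novelty is claimed. Number the nodes by nonincreasing distance to $v$, so that $v=n$. Each $j<n$ then has $\phi_j\ge1$ out-neighbors with larger numbers, and $d_j\le j-1+\phi_j\le j\phi_j$.

Let $d_jz_j$ be the expected number of visits to $j$ before $T_n$. Each edge leaving $j$ is used $z_j$ times on average, and $z_n=0$. Put $S_j=\sum_{l\ge j}z_l$. The walk leaves $\{1,\dots,j\}$ at most once more than it enters it. Hence
$$\phi_jz_j\le1+jS_{j+1},\qquad S_j\le1+(j+1)S_{j+1}.$$
It follows that $S_j\le s_j:=\sum_{m=j}^{n-1}m!/j!$, because $s_j=1+(j+1)s_{j+1}$ and $s_n=0$. Therefore
$$\mathbb E_uT_v=\sum_{j<n}d_jz_j\le\sum_{j<n}j(1+js_{j+1})=\sum_{j<n}j(s_j-s_{j+1})=\sum_{j<n}s_j=h_n.$$
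For $\mathcal H_n$ with $u=1$ and $v=n$, every inequality is an equality.

Let $\eta_u=\mathbb E_uT_v$ for $u\ne v$. Then $Q_v\boldsymbol\eta=\boldsymbol\eta-\mathbf 1\le(1-1/h_n)\boldsymbol\eta$. Since $\boldsymbol\eta>0$, this gives $\lambda_i\le1-1/h_n$.

Now take $\mathcal H_n$ and $v=n$, and let $g_l=\mathbb P_l(T_n<T_1)$. From below, node $n-1$ is entered only through node $n-2$, where steps to $n-1$ and to $1$ are equally likely. So $g_l\le g_{n-1}/2$ for $l\le n-2$, and
$$g_{n-1}=\frac1{n-1}\Big(1+\sum_{l=2}^{n-2}g_l\Big)\le\frac1{n-1}+\frac{g_{n-1}}2.$$
Thus $g_l\le2/(n-1)$ for all $l<n$, and
$$\eta_l\ge(1-g_l)\eta_1\ge\underline\eta:=\frac{n-3}{n-1}h_n.$$
It follows that $Q_n\boldsymbol\eta\ge(1-1/\underline\eta)\boldsymbol\eta$. Since $\eta_l\le h_n=\eta_1$,
$$\mathbb P_1(T_n>k)=(Q_n^k\mathbf 1)_1\ge(Q_n^k\boldsymbol\eta)_1/h_n\ge(1-1/\underline\eta)^k.$$
With Theorem 3(a), this proves (7). It also gives $\underline\eta\le1/(1-\lambda_i)\le h_n$ on $\mathcal H_n$. ∎

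## Appendix E. Proof of Theorem 5

*Any representing vector is large.* Suppose that $\boldsymbol x(k)=\boldsymbol x(0)-\mathcal L^{\rm o}\boldsymbol z$ has error at most $1/2$. Then every set containing $1$ but not $1'$ has lost at least $1/2$. The sets $\{1,\dots,j\}$ and the complements of $\{1',\dots,j'\}$ give $z_m-z_{m'}\ge1/2$ and, for $j<m$,
$$z_j\ge j\sum_{l=j+1}^mz_l,\qquad z_{j'}\le j\sum_{l=j+1}^mz_{l'}.$$
Exchanging the halves and negating $\boldsymbol z$ preserves these inequalities, so assume $z_m\ge1/4$. The sums $S_j=\sum_{l=j}^mz_l$ satisfy $S_j\ge(j+1)S_{j+1}$. Hence
$$\|\boldsymbol z\|_\infty\ge z_1\ge S_2\ge\tfrac12m!\,z_m\ge m!/8.$$
It suffices to find such a representation with $\|\boldsymbol z\|_\infty\le3kM$.

*Case (a).* Use $Z=P+c$ from Appendix A, choosing the blank datum among the data of the game.

Form a core with agents $(w,t)$, where $w$ is a node of $\mathcal B_n$ and $0\le t<k$. Give $(w,t)$ the datum of $w$, and add edges $(u,t)\to(w,t+1)$ for every edge $u\to w$. Attach one input wire to each $(w,0)$ and $d_w$ output wires to each $(w,k-1)$.

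The agent $(w,k-1)$ has view $V_{k-1}(w)$. The closed network has at most $nk+2kn^2+2k+1\le3n^2k$ agents. So $|P(V_{k-1}(w))|\le kM$.

By (A.1), $c$ is the value of $\Gamma$ for one blank agent with two input wires and one output wire. That network has $8k+2$ agents, so $|c|\le(k+1)M$. Thus $\|\boldsymbol z\|_\infty\le3kM$.

*Case (b).* Number the rounds $0,\dots,k-1$. Let $\boldsymbol q(t)$ be the state at time $k$ when $\mathcal B_n$ is used before round $t$ and the empty graph from then on. Then $\boldsymbol q(0)=\boldsymbol x(0)$, and $\boldsymbol q(k)$ is the state reached on the fixed graph.

Fix $t<k$. Replace the graph of round $t$ by one in which each agent $v$ has out-degree $0$ or $d_v$. The resulting change in $x_v(k)$ is a function $g_v(d,S)$ of the out-degree $d$ and the in-neighbor set $S$ of $v$ in that round. These changes sum to zero, $g_v(0,\emptyset)=0$, and $|g_v|\le2M$.

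For $u\notin S\cup\{v\}$, put $\delta_v^u(d,S)=g_v(d,S\cup\{u\})-g_v(d,S)$. Choose any $w\notin\{u,v\}$ and build the graph of round $t$ as follows.

- The agents of $S\cup\{u\}$ send to sets that contain $v$ but not $w$.
- Agent $v$ sends to $d$ agents other than $w$.
- All other agents are silent.

This is possible because the out-degrees in $\mathcal B_n$ lie between $1$ and $n-2$. Redirecting the edge $u\to v$ to $w$ affects only $v$ and $w$. Balance therefore gives
$$\delta_v^u(d,S)=\delta_w^u(d',\emptyset),$$
where $d'=d_w$ if $w\in S$ and $d'=0$ otherwise.

The same identity with $S=\emptyset$ gives $\delta_w^u(d',\emptyset)=\delta_v^u(0,\emptyset)=\delta_w^u(0,\emptyset)$. So all these differences equal one number $\xi_u(t)$.

The graph in which only $v$ sends now gives $g_v(d_v,\emptyset)=-d_v\xi_v(t)$. Hence $|\xi_v(t)|\le2M$, and
$$g_v(d_v,S)=-d_v\xi_v(t)+\sum_{u\in S}\xi_u(t).$$
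Using $\mathcal B_n$ in round $t$ yields $\boldsymbol q(t+1)-\boldsymbol q(t)=-\mathcal L^{\rm o}\boldsymbol\xi(t)$. Thus $\boldsymbol z=\sum_{t<k}\boldsymbol\xi(t)$ is a representation with $\|\boldsymbol z\|_\infty\le2kM$. ∎
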